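# How Limited Is the Limited-Information Posterior? Moments, Precision, and Neural Net Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural net estimator (NNE) of Wei and Jiang converges to the posterior mean given a set of data moments. We ask how much information these moments hold when outcomes are discrete and covariates are kept fixed in training. The answer depends on how many digits are read. At precision $e^{-cn}$, the Fisher information is a step function of $c$. It starts at the efficient GMM information and ends at the full-data information, and we determine the location and height of every step. The limit of NNE sits on the top step. The trained net stays on the bottom step unless the training size, under the sieve in NNE's convergence theory, is doubly exponential in $n$. In Wei and Jiang's consumer search model the gap is one of rates: the limit estimates willingness to pay at rate $n$, while such nets cannot beat rate $\sqrt n$.

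## 1 Introduction

Neural nets offer a way to estimate structural models that are easy to simulate but whose likelihoods are hard to evaluate. Wei and Jiang (2025), henceforth WJ, simulate $L$ datasets of size $n$, reduce each to a vector of moments $m$, and train a net to predict the parameter $\theta$ from $m$. They prove that the net converges to $\mathbb E(\theta|m)$ as $L\to\infty$. They call this limit the limited-information posterior mean and use it to explain why NNE tolerates redundant moments.

This paper asks how limited that information is. One expects it to be the information that efficient GMM extracts from the same moments. But WJ's design combines three features: outcomes are discrete, some covariates are continuous, and every training dataset reuses the observed covariates. A cross-moment such as the total log price of purchased hotels is then a subset sum of known real numbers. It reveals exactly which hotels were purchased. So the limit of NNE is the full-data posterior mean.

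That information lies in remote digits of $m$. To understand NNE we need to know where it lies, and whether the earlier digits add anything to GMM. Section 2 answers both questions. If the moments are read to precision $e^{-cn}$, their content is governed by the subspace $W$ of moment space that minimizes

$$H(W)+c\dim W,$$

where $H(W)$ is the entropy of the part of an outcome that remains visible modulo $W$. That part is revealed for every individual. About the remainder, the moments carry exactly the GMM information. Table 1 summarizes the result.

**Table 1: Information in the moments at precision $e^{-cn}$**

| Range of $c$ | Individual outcomes revealed | Information |
|---|---|---|
| Below the first threshold | None | Efficient GMM |
| Between two thresholds | A coarsening of each outcome | Likelihood for the coarse outcome, plus GMM for the remainder |
| Above the last threshold | All | Full likelihood |

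We then place the trained net on this staircase. WJ's sieve lets the output weights grow like $\log L$. We show that its risk cannot fall below the GMM risk when $\log\log L=o(n)$, and that it attains the GMM risk over a wide range of $L$. The limits in $L$ and $n$ therefore do not commute, unless GMM happens to be fully efficient.

Section 3 computes a staircase with three levels. Section 4 treats WJ's search model, where the limit and the trained net differ in their rates of convergence.

### 1.1 Literature

The link between posteriors given summaries and efficient GMM appears in Creel (2017), Li and Fearnhead (2018), and Frazier et al. (2018). Guarantees for neural versions are given by Frazier et al. (2024), Rödder et al. (2025), and Jiang, Wang, and Yang (2026). The last of these is closest on the statistical side. It uses a saddlepoint approximation to show that the optimal map from fixed moments to $\theta$ behaves like optimal GMM. Equivalences of this kind need the law of the summaries to be smooth at the scale on which they are matched. In WJ's design that law is a collection of irregularly placed atoms, and the equivalence fails. We find the exponential scale at which it fails and what replaces it.

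Bansal, Poudel, and Scott (2026) treat precision as a budget and find that a well-designed summary needs on the order of $\log n$ nats. We find that ordinary moments gain nothing over GMM until they are read to order $n$ nats.

It is well known that one generic linear measurement determines a discrete vector (see Gamarnik and Zadik 2018). Phase transitions for subset sums are studied by Borgs, Chayes, and Pittel (2001) and by Merhav (2011). Merhav, following Sasamoto, places the threshold for unique decoding at the entropy and allows several sums and side information. The weights there are independent of the source, whereas ours are the covariates that drive it. More importantly, failure of unique decoding does not determine Fisher information. We need to know which part of the data is decodable, and we need a total variation approximation for the rest.

Our proofs borrow the collision argument behind subset-sum hashing (Impagliazzo and Naor 1996) and the nesting argument for submodular minimizers (Fujishige 2005). The main new tool is a local limit theorem, conditional on the covariates, that holds down to the entropy scale (Lemma 1).

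## 2 Information in data moments

This section treats exact moments, then moments of finite precision, then trained nets. Proofs are in the appendix.

### 2.1 Setup

The covariates $x_i=(d_i,z_i)$ are i.i.d., with a law that does not depend on $\theta$. The part $d_i$ takes finitely many values. The part $z_i\in\mathbb R^q$ has a bounded density that decays faster than every power of $|z|$. Given $x=\{x_i\}$, the outcomes $y_i$ are independent and take values in a finite set, with probabilities $P_\theta(a|x_i)$.

The prior $\pi$ is uniform on a compact convex set $\Theta$ with nonempty interior. Posteriors always condition on $x$. Risks and probabilities average over $x$.

The moments are $m=(N,S)/n$, where

$$N=\sum_{i=1}^n g_0(y_i,d_i)\in\mathbb Z^{k_0},\qquad S=\sum_{i=1}^n A(y_i)z_i\in\mathbb R^k .$$

Here $g_0$ is integer-valued and each $A(a)$ is a $k\times q$ matrix. Thus $N$ collects counts and $S$ collects cross-moments with continuous covariates. Write $g(a,x_i)=(g_0(a,d_i),A(a)z_i)$ and $G(\theta)=\mathbb E_\theta\, g(y_i,x_i)$.

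Let $V_{aa'}$ be the column space of $A(a)-A(a')$. We assume $V_{aa'}\ne\{0\}$ for $a\ne a'$. We also take these spaces to span $\mathbb R^k$, since any remaining direction of $S$ depends on $x$ alone.

Two outcomes $a,a'$ *overlap at $d$* if, with positive probability, $d_i=d$ and $P_\theta(a|x_i)P_\theta(a'|x_i)>0$. We use three conditions.

- The model is **regular** at an interior $\theta$ if all $P_\theta(a|x_i)$ are a.s. positive and the model is differentiable in quadratic mean at $\theta$. We denote its score by $s$.
- The model is **weakly regular** at an interior $\theta$ if overlap at $d$ connects all outcomes for each $d$, each $P_{\theta'}(a|x_i)$ tends to $P_\theta(a|x_i)$ in probability as $\theta'\to\theta$, and $G$ is differentiable at $\theta$.
- The moments are **identifying** if $|\theta-\theta'|\le C|G(\theta)-G(\theta')|$ on $\Theta$.

Regularity implies weak regularity. The weak version lets the set of possible outcomes depend on $\theta$, as it does in the search model.

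### 2.2 Exact moments

We begin with an elementary observation.

**Proposition 1.** *For every $n$ and almost every $x$, the map $y\mapsto S$ is one-to-one. Hence $P(\theta|x,m)=P(\theta|x,y)$.* □

Given $x$, the support of $m$ is finite, so the hypotheses of WJ's Proposition 1 hold. Their theorem then says that NNE converges to the full-data posterior mean. Adding further moments leaves this limit unchanged.

### 2.3 Moments of finite precision

We model finite precision by an independent $\xi\sim\mathcal N(0,I_k)$ and the observation

$$O_n=(x,N,Z),\qquad Z=S+\sigma_n\xi,$$

where $0<\sigma_n\le1$ and $n^{-1}\log(1/\sigma_n)\to c\in[0,\infty)$.

For a subspace $W\subseteq\mathbb R^k$, write $a\sim_W a'$ if $V_{aa'}\subseteq W$. This is an equivalence relation, and $[a]_W$ denotes the class of $a$. Define

$$H(W)=-\mathbb E_\theta\log P_\theta\big([y_i]_W\,\big|\,x_i\big),\qquad F_c(W)=H(W)+c\dim W. \tag{1}$$

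**Proposition 2.** *Suppose the model is weakly regular at $\theta$. Then $F_c$ has a unique minimizer $W_c$ except at no more than $k$ values of $c$, called thresholds. The subspace $W_c$ is constant between thresholds and shrinks at each one. It equals $\{0\}$ for large $c$, and it equals $\mathbb R^k$ for $0\le c<c_1$, where the first threshold is*

$$c_1=\min_{V\ne\mathbb R^k}\frac{H(V)}{k-\dim V}>0.\qquad\square$$

Next we attach an information matrix to $W$. Let $w_i=(x_i,[y_i]_W)$ and

$$\tilde g_i=g(y_i,x_i)-\mathbb E_\theta[g(y_i,x_i)|w_i],\qquad \Sigma_W=\mathbb E_\theta\,\tilde g_i\tilde g_i^\top,\qquad D_W=\partial_{\theta'}\mathbb E_{\theta'}\tilde g_i\big|_{\theta'=\theta}.$$

Let $s_W=\mathbb E_\theta(s|w_i)$ be the score of the coarse outcome, with $s_W=0$ when $W=\mathbb R^k$. With $^+$ denoting the pseudoinverse, put

$$\mathcal I_W=\mathbb E_\theta\, s_Ws_W^\top+D_W^\top\Sigma_W^+D_W,\qquad \Delta_n=n^{-1/2}\sum_i\big\{s_W(w_i)+D_W^\top\Sigma_W^+\tilde g_i\big\}. \tag{2}$$

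Then $\Delta_n\Rightarrow\mathcal N(0,\mathcal I_W)$. For $W=\mathbb R^k$, the matrix is the information $\mathcal I_{\rm GMM}$ of optimally weighted GMM based on $g-\mathbb E_\theta(g|x_i)$. For $W=\{0\}$, it is the Fisher information of the full data.

In a regular model, $\mathcal I_W$ is the covariance of the projection of $s$ on a subspace of $L^2$. That subspace is spanned by $g-\mathbb E_\theta(g|x_i)$ and the functions of $w_i$ with mean zero given $x_i$. So $\mathcal I_W$ weakly increases as $W$ shrinks.

The following is our main result.

**Proposition 3.** *Suppose that either the model is regular at $\theta$ and $c$ is not a threshold, or it is weakly regular at $\theta$ and $c<c_1$. Let $W=W_c$. Under $\theta$:*

*(a) The classes $[y_1]_W,\dots,[y_n]_W$ can all be recovered from $O_n$ with probability tending to one.*

*(b) For each $h$, the log likelihood ratio of $O_n$ between $\theta+h/\sqrt n$ and $\theta$ equals*
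$$h^\top\Delta_n-\tfrac12h^\top\mathcal I_Wh+o_P(1).$$

*(c) If the moments are identifying, then*
$$\sqrt n\,\{\mathbb E(\theta|O_n)-\theta\}=\mathcal I_W^{-1}\Delta_n+o_P(1),\qquad n\,\mathbb C\mathrm{ov}(\theta|O_n)=\mathcal I_W^{-1}+o_P(1).\quad\square$$

Part (b) is local asymptotic normality, so the usual efficiency bounds apply with information $\mathcal I_W$. Between two thresholds the observer gains a number of digits proportional to $n$ and, to first order, learns nothing more about $\theta$.

### 2.4 Trained nets

For a learner, the counterpart of precision is sensitivity to the input. Define

$$R(c)=\int\operatorname{tr}\big(\mathcal I_{W_c}^{-1}\big)\,d\pi(\theta),$$

where both $W_c$ and $\mathcal I$ are evaluated at $\theta$. Thus $R(0)$ is the average asymptotic risk of efficient GMM. Let $R(\infty)$ be the same integral with the full Fisher information.

**Proposition 4.** *Suppose the model is regular at almost every $\theta$ and the moments are identifying. For all but countably many $c>0$,*
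$$n\inf_f\mathbb E|f(x,m)-\theta|^2\to R(c),$$
*where $\theta\sim\pi$ and the infimum is over functions that are $e^{cn}$-Lipschitz in $m$. With no restriction on $f$, the limit is $R(\infty)$.* □

Now let $\mathcal F(u,b)$ be WJ's class of shallow nets, with logistic activation. A net in it has $u$ hidden units. The weights of each output have $\ell^1$ norm at most $b$, and the hidden weights have $\ell^1$ norm at most $ub$. We omit WJ's additional restriction on the range of the net. Our lower bounds hold with or without it.

Let $f_n$ be chosen in any way from $x$ and simulated data. Call the sequence **subexponential** if, for some $b_n\ge1$ with $\log b_n=o(n)$, either $f_n\in\mathcal F(u_n,b_n)$ with $u_n$ arbitrary, or $f_n$ is $b_n$-Lipschitz. The second case includes ReLU nets of fixed depth whose widths and weights are $e^{o(n)}$.

**Proposition 5.** *Suppose the model is weakly regular at almost every $\theta$ and the moments are identifying. Let $\theta\sim\pi$.*

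*(a) Every subexponential sequence satisfies $\liminf n\,\mathbb E|f_n(m)-\theta|^2\ge R(0)$.*

*(b) There is a constant $C$ with the following property. Suppose $u_n,b_n\ge n^C$, $\log b_n=o(n)$, and $L/(n^2b_n^4)\to\infty$. Let $\hat f_n$ minimize the mean squared training loss over $\mathcal F(u_n,b_n)$. Then $n\,\mathbb E|\hat f_n(m)-\theta|^2\to R(0)$ and, with $\Delta_n$ taken at $W=\mathbb R^k$,*
$$\sqrt n\,\{\hat f_n(m)-\theta\}=\mathcal I_{\rm GMM}^{-1}\Delta_n+o_P(1).\qquad\square$$

WJ's sieve has $u\propto\sqrt L$ and $b\propto\log L$. Part (a) then applies whenever $\log\log L=o(n)$. Part (b) applies if, in addition, $\log L$ exceeds a power of $n$. With $u=b=L^{1/5}$, a polynomial training size suffices for (b).

In these ranges NNE is first-order equivalent to efficient GMM. In a regular model, sending $L\to\infty$ first gives the risk $R(\infty)$ instead.

## 3 Illustration with three outcomes

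A consumer leaves ($y=0$), clicks without buying ($y=1$), or buys ($y=2$). There is one covariate $z\sim\mathcal N(0,1)$, and

$$P_\theta(a|z)\propto\alpha_a\exp(\theta az^3),\qquad \alpha=(0.45,\,0.45,\,0.1).$$

The moments are the counts of outcomes 1 and 2 and the sums of $z$ over these two groups. So $k=2$. We compute the staircase at $\theta=0$.

Three lines in $\mathbb R^2$ merge a pair of outcomes. The one with the lowest entropy merges 0 and 1, leaving only the purchase indicator. Its entropy is $0.325$, while the full outcome has entropy $0.949$. Hence

$$\min_WF_c(W)=\min\{2c,\ 0.325+c,\ 0.949\}.$$

The score is $(y-\mathbb Ey)z^3$. The variance of $z^3$ is 15, and the variance of its projection on $z$ is 9. The variance of $y$ is $0.4275$, of which $0.2025$ is explained by the purchase indicator. Formula (2) gives Table 2.

**Table 2: The staircase in the example**

| Range of $c$ | Revealed | Information |
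|---|---|---|
| $c<0.325$ | Nothing | $9(0.4275)=3.85$ |
| $0.325<c<0.624$ | Who bought | $15(0.2025)+9(0.225)=5.06$ |
| $c>0.624$ | Who clicked and who bought | $15(0.4275)=6.41$ |

Purchases appear first because they are rare and so take fewer digits to list. With a binary outcome there is a single threshold, equal to the conditional entropy of $y_i$ divided by $k$. A step can have height zero. For example, if $z^3$ is replaced by $z$, GMM is already fully efficient.

## 4 Application to hotel search

We use the model, parameter space, and Monte Carlo design of WJ's Section 4. Each consumer faces 30 ranked hotels. Each hotel has four discrete attributes and two Gaussian ones, location score and log price, all drawn independently. Mean utility is linear in the attributes with coefficients $\beta\in[-\frac12,\frac12]^6$, where $\beta_6$ is the price coefficient.

The consumer follows Weitzman's (1979) rule and searches at least once. The reservation utility of the hotel at rank $j$ is its mean utility plus a smooth function $\zeta_j(\theta)$ of the search cost. The outcome is the searched set and the purchase.

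WJ's Table 5 compares six sets of moments and reports RMSEs from 0.649 down to 0.279. Every set contains the means of the search and purchase dummies and their covariances with log price. By Proposition 1, all six estimators have the same limit as $L\to\infty$. The differences in that table are therefore not differences between limited-information posteriors.

To apply our other results, let $S$ hold the cross-moments with the two Gaussian attributes. Let $N$ hold the remaining sums, scaled to be integers, with the counts of searches and purchases by rank in place of the log-rank moments. Each of WJ's sets of 16, 32, 40, or 46 moments then has the form

$$m=m_0(x,N)+Q\,S/n \tag{3}$$

for a fixed matrix $Q$. Fix an attribute $j\le5$. Let $\rho=\beta_j/\beta_6$, which up to sign is the willingness to pay for it in log price.

**Proposition 6.** *Take any of these four sets of moments.*

*(a) Let $\bar\beta=\mathbb E(\beta|x,m)$ be the limit of NNE. At every interior $\theta$ with $\beta_6\neq0$,*
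$$\bar\beta_j/\bar\beta_6-\rho=O_P(1/n).$$

*(b) Let $\theta\sim\pi$, and let $\hat\beta$ come from a subexponential sequence with $\hat\beta_6$ consistent. For every $\epsilon_n\to0$,*
$$\Pr\big(|\hat\beta_j/\hat\beta_6-\rho|\le\epsilon_n/\sqrt n\big)\to0.\qquad\square$$

The fast rate arises because the model has no pre-search taste shock. The search order is a deterministic function of $x$ and $\theta$, so a searched set imposes exact inequalities on $\theta$. The limit of NNE reads all these inequalities from the digits of $m$. A subexponential net cannot reach them.

## 5 Conclusion

With discrete outcomes and fixed continuous covariates, the information in a set of moments is a staircase in their precision. Entropies locate the steps, and projections of the score give their heights. The limit of NNE uses the full data. What makes NNE a limited-information estimator is the bounded sensitivity of the net, and the appropriate benchmark for it is efficient GMM.

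Three questions remain open. First, we do not describe the experiment at a threshold itself. Second, our decoder is an exhaustive search, and we do not know whether a practical learner can climb above the first step. Third, the number of moments is fixed here. The formula for $c_1$ suggests that the upper steps come within ordinary numerical precision when $k$ is proportional to $n$. This would matter for efficiency, and also for the use of aggregate moments to protect privacy from someone who knows $x$.

## Appendix: Proofs

We first set up notation and prove three lemmas, and then prove the propositions. The proofs of Propositions 1 and 2 do not use the lemmas. Constants $C$ do not depend on $n$, and $\phi_\sigma$ is the $\mathcal N(0,\sigma_n^2I)$ density.

Fix $\theta$, $c$, and $W=W_c$ as in Proposition 3. Let $y_i'$ be a second, independent draw of the outcome given $w_i$. Either hypothesis of that proposition gives the following facts.

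- **(P1)** Overlap at each $d$ connects each class of $\sim_W$. Also, $W$ is spanned by the $V_{aa'}$ with $a\sim_Wa'$. For $c>0$, a smaller span would have the same classes and a smaller $F_c$. For $c=0$, we have $W=\mathbb R^k$.
- **(P2)** The law of $(x_i,y_i,y_i')$ is continuous at $\theta$ in total variation.
- **(P3)** The law of $w_i$ is differentiable in quadratic mean with score $s_W$, and $D_W$ exists.

For $W=\mathbb R^k$, (P3) holds because $w_i$ reduces to $x_i$ and $D_W=\partial G$. In a regular model, statistics inherit differentiability in quadratic mean (Pollard 2011, Theorem 7), and $D_W=\mathbb E\,\tilde g_is^\top$ because $|\tilde g_i|\le C(1+|z_i|)$.

Choose a representative in each class. Let $g^\circ(a,x_i)$ be $g(a,x_i)$ minus its value at the representative of $[a]_W$. Let $\Lambda$ be the lattice generated by the differences $g_0(a,d)-g_0(a',d)$ with $a\sim_Wa'$. Then $g^\circ$ takes values in $\Lambda\times W$, which we identify with $\mathbb Z^{r_1}\times\mathbb R^{r_2}$, isometrically on $W$. Put $r=r_1+r_2$. Densities and norms on this group refer to counting measure times Lebesgue measure.

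Given $w=\{w_i\}$, observing $(N,Z)$ is equivalent to observing

$$T=\sum_ig^\circ(y_i,x_i)+(0,\sigma_n\Pi_W\xi)$$

and the independent noise $\Pi_{W^\perp}\xi$, where $\Pi$ denotes orthogonal projection. If $W=\{0\}$, then $T$ is trivial and Lemma 1 is not needed.

Let $Y=g^\circ(y_i,x_i)-g^\circ(y'_i,x_i)$. For $t=(t_1,t_2)$ we have

$$t^\top Y\in2\pi\mathbb Z\ \text{ a.s.}\quad\Longrightarrow\quad t_1\in2\pi\mathbb Z^{r_1},\ \ t_2=0. \tag{4}$$

To see this, take a pair in one class that overlaps at $d$. Since $z_i$ has a density, $t_2\perp V_{aa'}$. The product of $t_1$ with the pair's lattice difference then lies in $2\pi\mathbb Z$. Now apply (P1).

Applying (4) to all multiples of $t$ shows that $\Sigma=\frac12\mathbb E\,YY^\top$ is nonsingular. This matrix is $\Sigma_W$ in the new coordinates.

**Lemma 1.** *Let $\theta_n\to\theta$. Under $\theta_n$, let $p_n$ be the density of $T$ given $w$, and let $\mu_n=\sum_i\mathbb E_{\theta_n}(g^\circ|w_i)$.*

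*(i) There are a Schwartz function $\kappa$ on $\mathbb R^{r_2}$ and $\eta>0$ such that $\mathbb E\|p_n-p_n*\kappa\|_1\le e^{-\eta n}$ for large $n$.*

*(ii) $\mathbb E\|p_n-\varphi_n\|_1\to0$, where $\varphi_n$ is the $\mathcal N(\mu_n,n\Sigma)$ density restricted to $\mathbb Z^{r_1}\times\mathbb R^{r_2}$.* □

**Proof of Lemma 1.** Let $\mathcal V$ be the finite family of all sums of spaces $V_{aa'}$ with $a\sim_Wa'$, including $\{0\}$. For $V\in\mathcal V$ put

$$\bar H(V)=H(V)-H(W)=-\mathbb E_\theta\log P_\theta([y_i]_V|w_i).$$

Since $W$ is the unique minimizer of $F_c$, there is $\gamma>0$ with

$$\bar H(V)\ge c\,(r_2-\dim V)+\gamma\qquad(V\in\mathcal V,\ V\ne W). \tag{5}$$

We take $\epsilon>0$ small, and then a block length $B$ large. Neither depends on $n$.

*Step 1: one block.* Call a block of $B$ individuals *typical* if

$$\prod_iP_\theta([y_i]_V|w_i)\le e^{-B(\bar H(V)-\epsilon)}\quad\text{for all }V\in\mathcal V.$$

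By the law of large numbers and (P2), a block is typical with $\theta_n$-probability at least $1-\epsilon$ when $B$, and then $n$, is large. Let $\nu_1$ be the conditional law of the block's sum of $g^\circ$ given its $w_i$, restricted to the typical event. Its Fourier transform satisfies

$$\chi_n(t):=\mathbb E|\hat\nu_1(t)|^2=\mathbb E_{\theta_n}\Big[\mathbf 1\{y,y'\text{ typical}\}\,e^{\mathrm it^\top\sum_iY_i}\Big].$$

By (P2), $\chi_n$ converges uniformly to the same expression $\chi$ under $\theta$. Split $\chi=\sum_{V\in\mathcal V}\chi_V$ according to the value $V$ of $\sum_iV_{y_iy_i'}$. Each piece obeys two bounds.

First, on the event defining $\chi_V$ we have $y_i'\sim_Vy_i$ for all $i$. Conditioning on $(x,y)$ and using typicality gives $|\chi_V|\le e^{-B(\bar H(V)-\epsilon)}$.

Second, $\chi_V(t)\to0$ uniformly as $|\Pi_Vt_2|\to\infty$. Indeed, split $\chi_V$ further by the finitely many values of $(d_i,y_i,y'_i)_{i\le B}$. Each term is a factor of modulus one times the Fourier transform of an integrable function of $(z_i)_{i\le B}$. The transform is evaluated at $\big((A(y_i)-A(y_i'))^\top t_2\big)_{i\le B}$, whose norm is at least a positive constant times $|\Pi_Vt_2|$. The Riemann–Lebesgue lemma applies.

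Choose $M$ so that $|\chi_V(t)|\le e^{-B\bar H(\{0\})}$ whenever $|\Pi_Vt_2|>M$. Let $U(t)\in\mathcal V$ be the sum of all $V\in\mathcal V$ with $|\Pi_Vt_2|\le M$. Since $\mathcal V$ is finite, $|\Pi_{U(t)}t_2|\le M'$ for some constant $M'$. Since $\bar H$ decreases as the subspace grows, for large $B$ and $n$,

$$\chi_n(t)\le(|\mathcal V|+1)\,e^{-B(\bar H(U(t))-\epsilon)}\le e^{-B(\bar H(U(t))-2\epsilon)}. \tag{6}$$

*Step 2: high frequencies.* Choose $\hat\kappa$ smooth, even, compactly supported, with values in $[0,1]$, and equal to one on $\{|t_2|\le M'\}$. Let $K=\phi_\sigma-\phi_\sigma*\kappa$. Then $|\hat K|\le e^{-\sigma_n^2|t_2|^2/2}$, and $\hat K$ vanishes wherever $U(t)=W$. Also $\int(1+|v|)|K(v)|\,dv\le C$.

Divide the sample into $\lfloor n/B\rfloor$ blocks and a remainder. For a set $J$ of blocks, let $\nu_J$ be the convolution of their restricted laws. Suppose $|J|\ge(1-3\epsilon)n/B$. Blocks are independent, so $\mathbb E|\hat\nu_J|^2=\chi_n^{|J|}$.

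On the region $\{U(t)=U\}$, the projection $\Pi_Ut_2$ is bounded. The integral of $|\hat K|^2$ over this region is therefore at most $C\sigma_n^{-(r_2-\dim U)}$. Plancherel's theorem, (5), and (6) give, for small $\epsilon$,

$$\mathbb E\|\nu_J*K\|_2^2\le C\sum_{U\ne W}\sigma_n^{-(r_2-\dim U)}e^{-(1-3\epsilon)n(\bar H(U)-2\epsilon)}\le Ce^{-\gamma n/2}.$$

Apply the Cauchy–Schwarz inequality inside the ball of radius $e^{\epsilon n}$ and Markov's inequality outside it. This yields

$$\mathbb E\|\nu_J*K\|_1\le Ce^{r\epsilon n/2-\gamma n/4}+Cne^{-\epsilon n}. \tag{7}$$

Let $\nu$ be the law of $\sum_ig^\circ$ given $w$, so that $p_n-p_n*\kappa=\nu*K$. Decompose $\nu$ by the set $J$ of typical blocks. By Hoeffding's inequality, the terms with $|J|<(1-3\epsilon)n/B$ have exponentially small expected total mass.

Each other term is $\nu_J$ convolved with a subprobability measure, so it obeys (7). There are at most $2^{n/B}\le e^{\epsilon n/2}$ such terms. Their sum is exponentially small if $(r+1)\epsilon<\gamma/2$. This proves (i).

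*Step 3: low frequencies.* The transform of $p_n*\kappa$ is supported on the compact set $\mathcal K=[-\pi,\pi]^{r_1}\times\operatorname{supp}\hat\kappa$. For some $\eta'>0$ and large $n$,

$$\mathbb E|\hat\nu(t)|^2=(\mathbb E_{\theta_n}\cos t^\top Y)^n\le e^{-\eta'n|t|^2}\qquad(t\in\mathcal K). \tag{8}$$

Near zero this follows from a Taylor expansion, because the covariance of $Y$ tends to $2\Sigma$ and its third moments are bounded. Away from zero it follows from (4) and (P2).

Next, $n^{-1}\sum_i\mathbb C\mathrm{ov}_{\theta_n}(g^\circ|w_i)\to\Sigma$ in probability. Lyapunov's theorem, applied given $w$, shows that for each $\tau$,

$$\hat\nu(\tau/\sqrt n)\,e^{-\mathrm i\tau^\top\mu_n/\sqrt n}\to e^{-\tau^\top\Sigma\tau/2}\quad\text{in probability}.$$

Fourier inversion and dominated convergence, using (8), give $\mathbb E\,n^{r/2}\|p_n*\kappa-\varphi_n\|_\infty\to0$.

Together with (i), this shows that the expected $L^1$ distance between $p_n$ and $\varphi_n$ tends to zero on every ball of radius $M''\sqrt n$ about $\mu_n$. By Riemann sums, the total mass of $\varphi_n$ tends to one, and nearly all of it lies in that ball when $M''$ is large. Since $p_n$ has mass one, (ii) follows. ∎

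**Lemma 2.** *There is a function of $(x,Z)$ that equals $w$ with $\theta$-probability tending to one.* □

**Proof of Lemma 2.** Give each candidate outcome vector $a=(a_1,\dots,a_n)$ the weight $P_\theta(a|x)\,\phi_\sigma(Z-S(a))$. Select the vector of classes with the largest total weight. We compare the correct vector with all the others. Fix a small $\epsilon>0$.

*The correct classes.* Their weight is $\prod_iP_\theta([y_i]_W|x_i)$ times $p(Z|w)$, the conditional density of $Z$ on $\mathbb R^k$. With probability tending to one, the product is at least $e^{-n(H(W)+\epsilon)}$.

The projection $\Pi_{W^\perp}S$ is determined by $w$. With probability tending to one, $|\Pi_WZ|\le n^2$ and $|\Pi_{W^\perp}(Z-S)|\le n\sigma_n$. These conditions define a set, determined by $w$, of volume $v_n\le Cn^{2k}\sigma_n^{k-\dim W}$. The probability that $Z$ lies in this set and $p(Z|w)<1/(nv_n)$ is at most $1/n$. So, with probability tending to one, the correct weight is at least

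$$\sigma_n^{-k}e^{-n(F_c(W)+2\epsilon)}. \tag{9}$$

*The other classes.* A candidate $a$ with some wrong class has $V=\sum_iV_{y_ia_i}\not\subseteq W$. There are finitely many possible $V$. For each candidate, some index set $I$ with $|I|\le k$ already spans its $V$.

The variables $-\log P_\theta([y_i]_V|x_i)$ are i.i.d. and integrable, so their maximum is $o_P(n)$. With probability tending to one, therefore,

$$\prod_{i\notin I}P_\theta([y_i]_V|x_i)\le e^{-n(H(V)-\epsilon)} \tag{10}$$

for all such $I$ and $V$ at once.

Fix $I$ and values $(y_i,a_i)_{i\in I}$ that span $V$. The sum $\sum_{i\in I}(A(y_i)-A(a_i))z_i$ has a bounded density on $V$ under the marginal law of the $z_i$. So the expectation of $\phi_\sigma$ at any translate of this sum is at most $C\sigma_n^{\dim V-k}$.

Consider the total weight of candidates with these values, multiplied by the indicators that the true outcomes on $I$ take the fixed values and that (10) holds for this $I$ and $V$. To bound its expectation, replace the probabilities of $y_i$ and $a_i$ by one for $i\in I$. Integrate over $(z_i)_{i\in I}$, which do not enter (10). Then sum over $a_i\sim_Vy_i$ for $i\notin I$. The result is at most $C\sigma_n^{\dim V-k}e^{-n(H(V)-\epsilon)}$.

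There are $O(n^k)$ choices of $I$ and the fixed values. By Markov's inequality, with probability tending to one the total wrong weight is at most

$$\sigma_n^{-k}\max_{V\not\subseteq W}e^{-n(F_c(V)-2\epsilon)}.$$

This is smaller than (9) for small $\epsilon$, because $W$ is the unique minimizer of $F_c$. ∎

**Lemma 3.** *Suppose the model is weakly regular at $\theta$. Let $f_n$ be subexponential, with inputs of the form (3), and put $\sigma_n=1/(n^2b_n)$. Let $m^\sigma$ be the input computed with $Z$ in place of $S$. Then $\sqrt n\,\mathbb E_\theta|f_n(m)-f_n(m^\sigma)|\to0$.* □

**Proof of Lemma 3.** The Lipschitz case is immediate. For the other case, note that $c=0$, so Lemma 1 applies with $W=\mathbb R^k$.

Condition on $x$ and the simulated data. For each $N$, a hidden unit is a function $\psi(S)\in[0,1]$ that depends on $S$ only through $v^\top S$ for some unit vector $v$, and is nondecreasing in it. On $\{|\xi|\le n\}$,

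$$|\psi(S)-\psi(Z)|\le\psi(Z+n\sigma_nv)-\psi(Z-n\sigma_nv).$$

The right side lies in $[0,1]$, and its integral along the direction $v$ is at most $2n\sigma_n$. The one-dimensional marginals of $|\kappa|$ are bounded uniformly in $v$. Replacing $p_n$ by $p_n*\kappa$ therefore bounds the conditional expectation of $|\psi(S)-\psi(Z)|$ by

$$\|p_n-p_n*\kappa\|_1+Cn\sigma_n+\Pr(|\xi|>n).$$

This bound is the same for every unit. Multiply it by $b_n\sqrt n$, take expectations, and use Lemma 1(i). ∎

**Proof of Proposition 1.** For distinct outcome vectors $a$ and $a'$, the difference $S(a)-S(a')$ is a nonzero linear function of $(z_1,\dots,z_n)$. It vanishes with probability zero, and there are finitely many pairs. ∎

**Proof of Proposition 2.** The class $[y_i]_{V\cap W}$ carries the same information as the pair $([y_i]_V,[y_i]_W)$. The class $[y_i]_{V+W}$ is a function of either member of the pair. So the mutual information of the pair given $x_i$ is at least $H(V+W)$. That is,

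$$H(V+W)+H(V\cap W)\le H(V)+H(W).$$

Minimizers of $F_c$ exist because $H$ takes finitely many values. Let $V$ minimize $F_c$ and $W$ minimize $F_{c'}$, with $c\le c'$. Then

$$F_c(V+W)+F_{c'}(V\cap W)\le F_c(V)+F_{c'}(W)-(c'-c)\{\dim W-\dim(V\cap W)\}.$$

If $c<c'$, this forces $W\subseteq V$. If $c=c'$ and $V\ne W$, it shows that $V+W$ and $V\cap W$ are minimizers of different dimensions. The dimension thus drops at each point of non-uniqueness, so there are at most $k$ such points. Between them the minimizer is constant, by nesting and continuity in $c$. For $c>H(\{0\})$ it is $\{0\}$.

Finally, $H(\mathbb R^k)=0$, so $\mathbb R^k$ is the unique minimizer exactly when $c<c_1$. If $H(V)=0$, then overlapping outcomes are equivalent under $\sim_V$. By connectivity all outcomes are equivalent, so $V=\mathbb R^k$. Hence $c_1>0$. ∎

**Proof of Proposition 3.** Part (a) is Lemma 2.

*Part (b).* Let $\theta_n=\theta+h/\sqrt n$. We first enlarge the observation to $(w,T)$. Write $\mu_n^h$ and $\mu_n^0$ for the centers in Lemma 1 under $\theta_n$ and $\theta$. Then

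$$(\mu_n^h-\mu_n^0)/\sqrt n=n^{-1/2}\sum_i\mathbb E_{\theta_n}(\tilde g_i|w_i).$$

Under $\theta_n$, the mean of this sum tends to $D_Wh$. Its total variance is at most $\mathbb E_{\theta_n}[\tilde g(y_i,x_i)^\top\tilde g(y_i',x_i)]$, which tends to zero by (P2) and the moment bounds on $z_i$. So it converges in probability to $D_Wh$. By (P3) the two laws of $w$ are mutually contiguous, so the same holds under $\theta$. Also,

$$(T-\mu_n^0)/\sqrt n=n^{-1/2}\sum_i\tilde g_i+o_P(1).$$

Replace the conditional densities of $T$ by the Gaussians of Lemma 1(ii). The log likelihood ratio becomes that of $w$ plus that of a Gaussian shift. By (P3) and the two displays above, it has the expansion in (b). In particular, the approximating laws are mutually contiguous. Changes of $o(1)$ in total variation alter the log likelihood ratio of such a pair by $o_P(1)$. So the expansion holds for $(w,T)$, and hence for $(w,O_n)$.

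By contiguity, the decoder of Lemma 2 also succeeds under $\theta_n$. Replacing $w$ by its decoded value thus changes both laws by $o(1)$ in total variation. This proves (b).

*Part (c).* Under identification, $\partial G$ has full column rank. Its columns lie in the range of $\Sigma_{\mathbb R^k}$, by (4). Hence $\mathcal I_W\succeq\mathcal I_{\rm GMM}\succeq C^{-1}I$, with $C$ independent of $\theta$.

Extend $G^{-1}$ to a Lipschitz map on $\mathbb R^{k_0+k}$ and let $\tilde\theta=G^{-1}((N,Z)/n)$. Every moment of $\sqrt n|\tilde\theta-\theta'|$ under $\theta'$ is bounded uniformly in $n$ and $\theta'$. We now follow the usual Bernstein–von Mises argument (van der Vaart 1998, Chapter 10).

Let $\Pi_n$ be the posterior of the local parameter $h$. Let $E_M=\{\sqrt n|\tilde\theta-\theta|\le M\}$. Let $\bar P$ be the average law of $O_n$ over $|h|\le1$. Then $\bar P$ is at most $Cn^{\dim\theta/2}$ times the prior predictive law, so

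$$\mathbb E_{\bar P}\Big[\mathbf 1_{E_M}\int|h|^3d\Pi_n\Big]\le C\int_{\sqrt n(\Theta-\theta)}|h|^3P_{\theta+h/\sqrt n}(E_M)\,dh\le C_M.$$

By (b), $P_\theta$ is contiguous to $\bar P$. Since $P_\theta(E_M)$ is near one for large $M$, we get $\int|h|^3d\Pi_n=O_P(1)$ under $\theta$.

For each $h$, the likelihood ratio is uniformly integrable by contiguity. On $\{|\Delta_n|\le M\}$, its difference from $\exp(h^\top\Delta_n-\frac12h^\top\mathcal I_Wh)$ therefore tends to zero in $L^1$. Dominated convergence gives the same after integrating over any ball of $h$.

With the third-moment bound, $\Pi_n$ approaches $\mathcal N(\mathcal I_W^{-1}\Delta_n,\mathcal I_W^{-1})$ in total variation and in its first two moments. This proves (c). In a regular model, the same argument applies to the full data with $W=\{0\}$. ∎

We record a consequence. Let $\hat\theta_\sigma=\mathbb E(\theta|O_n)$ and $\theta\sim\pi$. Since $\hat\theta_\sigma-\theta=\mathbb E(\theta-\tilde\theta|O_n)-(\theta-\tilde\theta)$, the fourth moments of $\sqrt n(\hat\theta_\sigma-\theta)$ are bounded. So whenever Proposition 3(c) applies at almost every $\theta$,

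$$n\,\mathbb E|\hat\theta_\sigma-\theta|^2\to R(c). \tag{11}$$

**Proof of Proposition 4.** Each $\theta$ has at most $k$ thresholds. So only countably many $c$ are thresholds for a set of $\theta$ of positive measure. Exclude these. By dominated convergence, $R$ is continuous on the remaining values.

For the lower bound, take a remaining $c'>c$ and $\sigma_n=e^{-c'n}$. Replacing $S$ by $Z$ changes an $e^{cn}$-Lipschitz function by an exponentially small amount in $L^2$. The result is a function of $O_n$, so (11) bounds the lower limit below by $R(c')$.

For the upper bound, take a remaining $c'<c$ and $\sigma_n=e^{-c'n}$. Define

$$f^*(x,m)=\mathbb E_\xi\,\hat\theta_\sigma(x,N,S+\sigma_n\xi). \tag{12}$$

By Jensen's inequality, its risk is at most that of $\hat\theta_\sigma$. It is a Gaussian smoothing of a bounded function, and $N$ is integer-valued, so it is $Cn/\sigma_n$-Lipschitz in $m$. Extend it to all $m$ by Kirszbraun's theorem and project onto $\Theta$. This bounds the upper limit by $R(c')$.

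Let $c'\to c$ in both bounds. The unrestricted case follows from Proposition 1 and the full-data version of (11). ∎

**Proof of Proposition 5.** *Part (a).* Take $\sigma_n$ as in Lemma 3. We may pass to a subsequence along which $n$ times the risk is bounded. Put

$$e_n=\sqrt n(\hat\theta_\sigma-\theta),\qquad \delta_n=\sqrt n(f_n(m)-\hat\theta_\sigma),\qquad \delta_n'=\sqrt n(f_n(m^\sigma)-\hat\theta_\sigma).$$

Then $e_n$ is bounded in $L^4$ and $\delta_n$ is bounded in $L^2$. By Lemma 3, $\delta_n-\delta_n'\to0$ in probability.

Let $\tau_M$ be the projection onto the ball of radius $M$. Given $O_n$ and the simulated data, $e_n$ has mean zero and $\delta_n'$ is fixed. So $\mathbb E\,e_n^\top\tau_M(\delta_n')=0$, and hence $\mathbb E\,e_n^\top\tau_M(\delta_n)\to0$. By Hölder's inequality,

$$\big|\mathbb E\,e_n^\top(\delta_n-\tau_M(\delta_n))\big|\le\|e_n\|_4\|\delta_n\|_2\Pr(|\delta_n|>M)^{1/4}\le CM^{-1/2}.$$

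Thus $\mathbb E\,e_n^\top\delta_n\to0$, and (11) gives

$$n\,\mathbb E|f_n(m)-\theta|^2=R(0)+\mathbb E|\delta_n|^2+o(1). \tag{13}$$

*Part (b).* By (13) and Proposition 3(c), it suffices to show that the risk is at most $(R(0)+o(1))/n$. The function $f^*$ in (12) with $\sigma_n=1$ meets this bound. It is bounded and $Cn$-Lipschitz. We approximate it by a net.

Outside an event of probability $O(n^{-2})$, all $|z_i|\le n$, so $m$ lies in a ball of radius $\varrho=Cn$. Cut $f^*$ off outside twice this ball and convolve it with a Gaussian of standard deviation $n^{-2}$. This changes it by $O(1/n)$ on the ball. For each coordinate $f$ of the result, $\Gamma=\int|t||\hat f(t)|\,dt$ is at most a power of $n$.

We use Barron (1993, Theorem 3). For any probability measure on the ball and any $u$, there is a logistic net with $u$ units whose $L^2$ distance from $f$ is at most $C\varrho\Gamma/\sqrt u$. Its output weights have $\ell^1$ norm at most $|f(0)|+C\varrho\Gamma$, and its hidden weights are $O(\sqrt u\log u)$.

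So a net of polynomial size and weights achieves error $1/n$ under the law of $m$ given $x$. After padding with zero units, it lies in $\mathcal F(u_n,b_n)$ if the constant in the proposition is large enough. On the exceptional event we use the zero net.

It remains to bound the training error. The hidden units form a bounded VC-subgraph class, so their Rademacher complexity is at most $C/\sqrt L$ (van der Vaart and Wellner 1996, Sections 2.6 and 2.14). Each output of $\mathcal F(u_n,b_n)$ therefore has complexity at most $Cb_n/\sqrt L$. By symmetrization and contraction, for every $x$ the expected largest gap between training loss and risk is at most $Cb_n^2/\sqrt L=o(1/n)$. ∎

**Proof of Proposition 6.** *Part (a).* By Proposition 1, $\bar\beta$ is the full-data posterior mean. Let $X_i\in\mathbb R^7$ be the attributes of hotel 1 minus those of hotel 2, followed by a 1. Let $\omega=(\beta,\zeta_1-\zeta_2)$.

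A consumer who searches only hotel 1 has $\omega^\top X_i>0$. One who searches only hotel 2 has $\omega^\top X_i<0$. Almost every posterior draw satisfies these strict inequalities, since ties have prior probability zero. So the posterior mean $\bar\omega$ satisfies them too. Its first six coordinates are $\bar\beta$.

Since $\beta_6\ne0$, we can solve $\omega^\top X=0$ for the price difference, whatever the other attribute differences are. The support of $X_i$ therefore contains a basis $X^1,\dots,X^6$ of $\omega^\perp$.

Fix $\epsilon,M>0$ and $l\le6$. Consider the event that $|X_i-X^l|\le\epsilon$, that $0<\omega^\top X_i<M/n$, and that only hotel 1 is searched. For large $n$ its probability is at least $\eta_\epsilon M/n$, with $\eta_\epsilon>0$. Indeed, the Gaussian attributes have a density bounded below on compact sets. With probability bounded below, the prices of the other hotels place them after hotels 1 and 2, and the first utility draw ends the search.

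The same bound holds with the sign reversed and hotel 2 searched. So all twelve kinds of consumer occur in the sample with probability at least $1-12e^{-\eta_\epsilon M}$.

On this event, write $\bar\omega=\lambda\omega+v$ with $v\perp\omega$. The two inequalities near $X^l$ give

$$|v^\top X^l|\le|\lambda|M/n+\epsilon|v|.$$

Since the $X^l$ form a basis of $\omega^\perp$, we have $|v|\le C_0(|\lambda|M/n+\epsilon|v|)$, with $C_0$ independent of $\epsilon$. Take $\epsilon=1/(2C_0)$. Then $|v|\le2C_0|\lambda|M/n$. The strict inequalities give $\bar\omega\neq0$, so $\lambda\ne0$ and $\bar\omega/\lambda=\omega+O(M/n)$. Taking ratios proves (a).

*Part (b).* We first check weak regularity at almost every $\theta$ with $\beta_6\neq0$. The outcome "search every hotel and buy none" has positive probability for every $x_i$. Given any $d$, prices produce each search order with positive probability. So every outcome overlaps with this one at $d$.

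Given $d$, the outcome is determined by the signs of finitely many differences of utilities and reservation utilities. Each difference is a nonconstant affine function of the Gaussian attributes and shocks, with coefficients smooth in $\theta$. The event that one of these signs differs between $\theta$ and a nearby $\theta'$ has measure $O(|\theta-\theta'|)$, locally uniformly, even with the weight $1+|z_i|$. This gives continuity of the outcome probabilities. It also shows that $G$ is locally Lipschitz, and hence differentiable almost everywhere.

By Lemma 3 and the consistency of $\hat\beta_6$, replacing $S$ by $Z$ changes the estimated ratio by $o_P(n^{-1/2})$ on the event in (b). It therefore suffices to treat an estimator $\hat\rho$ based on $O_n$ and the simulated data.

Fix $\epsilon>0$ and an integer $M$. Let $E(\theta)=\{\sqrt n|\hat\rho-\rho(\theta)|\le\epsilon\}$. Let $\theta^l$ be $\theta$ with $\beta_j$ increased by $2\epsilon l/\sqrt n$. Since $|\beta_6|\le\frac12$, the events $E(\theta^1),\dots,E(\theta^M)$ are disjoint. Hence

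$$\sum_{l=1}^MP_{\theta^l}(E(\theta^l))\le1+\sum_{l=1}^M\|P_{\theta^l}-P_\theta\|_{TV},$$

where the distances are between laws of $O_n$. By Proposition 3(b), at almost every $\theta$ each distance has a limit of at most $C(\theta)\epsilon M$.

Integrate over the uniform prior. Shifting $\theta$ to $\theta^l$ changes the integral by $o(1)$. So

$$\limsup_n\Pr(E(\theta))\le\frac1M+\int\min\{1,C(\theta)\epsilon M\}\,d\pi(\theta).$$

Let $\epsilon\to0$ and then $M\to\infty$. ∎

## References

Bansal, V., P. S. Poudel, and J. G. Scott (2026). Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945.

Borgs, C., J. Chayes, and B. Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19, 247–288.

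Creel, M. (2017). Neural nets for indirect inference. *Econometrics and Statistics* 2, 36–49.

Frazier, D. T., R. Kelly, C. Drovandi, and D. J. Warne (2024). The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.

Frazier, D. T., G. M. Martin, C. P. Robert, and J. Rousseau (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* 105, 593–607.

Fujishige, S. (2005). *Submodular Functions and Optimization*, 2nd ed. Elsevier.

Gamarnik, D., and I. Zadik (2018). High dimensional linear regression using lattice basis reduction. *Advances in Neural Information Processing Systems* 31.

Impagliazzo, R., and M. Naor (1996). Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology* 9, 199–216.

Jiang, H., Y. Wang, and Y. Yang (2026). Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency. arXiv:2612.21119.

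Li, W., and P. Fearnhead (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* 105, 285–299.

Merhav, N. (2011). Subset-sum phase transitions and data compression. arXiv:1107.2757.

Pollard, D. (2011). A note on insufficiency and the preservation of Fisher information. arXiv:1107.3797.

Rödder, A., M. Hentschel, and S. Engelke (2025). Theoretical guarantees for neural estimators in parametric statistics. arXiv:2506.18508.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W., and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wei, Y., and Z. Jiang (2025). Estimating parameters of structural models using neural networks. arXiv:2502.04945.

Weitzman, M. L. (1979). Optimal search for the best alternative. *Econometrica* 47, 641–654.
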